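# The Threshold for Monte Carlo Learning in Binary Feed-Forward Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A student with $N$ binary weights is trained by single-flip Metropolis dynamics, from a random start, on $P$ Gaussian examples labelled by a teacher with $M\ge N$ weights. When the energy is the number of errors, it is proved that learning sets in at $P_c=M\sqrt N$, up to factors $N^{o(1)}$. This is $\sqrt N$ times the number of examples at which the data become informative. If $P\ge P_c\ln^3N$, zero temperature dynamics finds the optimal student in $2N\ln N$ steps. If $N/\ln N\le P\le P_cN^{-\eta}$ for a fixed $\eta>0$, and $P$ is polynomial in $N$, the overlap with the teacher remains vanishingly small for a stretched exponential time. For the perceptron this holds for every monotone cooling schedule. For the tree committee machine, with any fixed odd number of hidden units, it holds at every constant temperature. For the perceptron, costs that grow as a power $\kappa\le1$ of the violation are also treated. The threshold is $MN^{1/2-\kappa}$ for $\kappa<1/2$, and the polynomial excess over $M$ disappears at $\kappa=1/2$.

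## 1. Introduction

The statistical mechanics of learning describes a student drawn from the Gibbs distribution of its training error. With binary weights and $P=\alpha N$ examples it predicts a first order transition to perfect generalization, both for the perceptron [1] and for the tree committee machine [2]. A poorly generalizing state survives the transition and disappears at a spinodal point $\alpha_{sp}$.

Sporre [3] extended these calculations to a teacher that is larger than the student, whose surplus units act as noise. For equal sizes he obtained $\alpha_{sp}=1.67$ for the perceptron and $\alpha_{sp}=2.79$ for the large committee, and he followed these points as the teacher grows. Spinodal points are of interest because they suggest when stochastic training should succeed. This paper asks directly how many examples such training needs, and how that number depends on the size of the teacher.

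There are reasons to doubt that a finite $\alpha$ is enough. Horner's dynamical theory [4] predicts that the error-counting perceptron freezes at every finite temperature, and simulations of annealing support this [5]. For a cost growing as a power $\kappa$ of the violation, a recent replica calculation [6] predicts frozen equilibrium states when $\kappa<1/2$. Rigorous work shows that typical solutions of the symmetric perceptron are isolated [7], and that stable algorithms cannot reliably find isolated solutions [8]. Local dynamics is also known to fall polynomially short of other algorithms for planted cliques [9] and spiked tensors [10].

In this paper the threshold is determined up to factors $N^{o(1)}$. It is easily guessed. One weight flip changes the mean number of errors by about $P/\sqrt{MN}$. It alters the output on about $P/\sqrt N$ examples, which gives a fluctuation $(P/\sqrt N)^{1/2}$. The two are equal at $P=M\sqrt N$. By contrast, the clipped Hebb rule [11] needs only of order $N\ln N$ examples when $M=N$.

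The difficulty is to show that a long run cannot accumulate the weak signal. An annealed chain may have examined the data for a superpolynomial time before it becomes cold, so the disorder around it cannot be treated as fresh. The proof uses detailed balance to show that a cold chain can travel far only along a nearly level path that avoids the available downhill moves. The probability that such a path exists is then shown to be exponentially small in its length. This outweighs any bias acquired at high temperature.

Three general devices are borrowed: the reweighting behind nonequilibrium work relations [12], the representation of a Markov chain by stacks [13], and the multi-valued map principle familiar from self-avoiding walks [14].

The perceptron is treated in section 2 and the tree committee machine in section 3. For each machine, learning above the threshold is proved first, in sections (2.1) and (3.1). Failure below it is proved at high temperature in sections (2.2) and (3.2), and at low temperature in sections (2.3) and (3.3). The estimate on level paths is derived in appendix A, using a perturbation of the training set constructed in appendix B.

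Throughout, $N$ is sufficiently large. The letters $c,C$ denote positive constants depending only on the parameters declared fixed, and *negligible* means smaller than every fixed power of $1/N$. Hamming distance is written $d(x,y)$, and $B(x,r)$ is the closed Hamming ball.

## 2. A Binary Perceptron with a Larger Teacher.

The teacher has $M$ weights $\pm1$ and independent standard Gaussian inputs. A student $x\in\{\pm1\}^N$ sees the first $N$ inputs $\xi$, on which the teacher has weights $v$. As in [3], the label and the generalization error are

$$\tau=\operatorname{sgn}\big(v\cdot\xi+\sqrt{M-N}\,Z\big),\qquad \epsilon_g=\frac1\pi\arccos(\gamma R),\tag{2.1}$$

where $Z$ is an independent standard Gaussian, $\gamma=\sqrt{N/M}$ and $R=R(x)=x\cdot v/N$. The optimal student is $v$.

Put $\zeta=\tau\xi$ and $h_x=x\cdot\zeta$, so that $x$ errs when $h_x<0$. With respect to the standard Gaussian measure, $\zeta$ has a density of the form

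$$f(v\cdot\zeta/\sqrt N),\qquad f\ge0,\quad f(s)+f(-s)=2.\tag{2.2}$$

In particular $f\le2$. The energy of $P$ independent examples is

$$E(x)=\sum_{\mu=1}^PV(h_x^\mu),\qquad V(h)=|h|^\kappa\,\mathbf 1(h<0),\tag{2.3}$$

with $\kappa\in[0,1]$ fixed. The case $\kappa=0$ is the number of errors. Dividing $h$ by $\sqrt N$ would only rescale the temperature.

The dynamics starts from a uniformly random $X_0$. At step $t$ it proposes a uniformly random neighbor $y$ of the current state $x$, and accepts with probability $\min(1,e^{-\beta_t[E(y)-E(x)]})$. At $\beta_t=\infty$ it accepts exactly when $E(y)\le E(x)$. A *cooling schedule* is any nondecreasing sequence $\beta_1,\beta_2,\dots$ in $[0,\infty]$.

**Theorem 1.** *Let $P_c=MN^{\max(1/2-\kappa,\,0)}$.*

*(a) If $P\ge P_c\ln^3N$ and $\beta_t\equiv\infty$, then with probability at least $1-2/N$ one has $X_t=v$ for all $t\ge2N\ln N$.*

*(b) Fix $\kappa<1/2$, $0<\eta\le1/2-\kappa$ and $A>1$. Put $Q=N^{\eta/200}$ and suppose that*

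$$N/\ln N\le P\le\min\big(P_cN^{-\eta},\,N^A\big).\tag{2.4}$$

*With probability at least $1-e^{-Q}$ the training set has the following property. For every cooling schedule, with probability at least $1-e^{-Q}$, all states $X_t$ with $t\le e^Q$ have $|R|\le1/Q$ and misclassify at least a fraction $1/2-1/Q$ of the training set.*

The schedule in (b) may thus be chosen after the data are seen. The error probability is also small enough to cover polynomially many restarts.

For comparison, let $v$ be uniformly random. One example carries at most $\mathbb E[\mathbb E(\tau|\xi,v)^2]=\frac2\pi\arcsin\gamma^2\le\gamma^2$ nats about $v$. An estimator with mean overlap $r$ must carry at least $Nr^2/2$ nats. No method therefore has mean overlap above $\sqrt{2P/M}$, and for $\kappa\ge1/2$ part (a) is optimal up to logarithms.

Two elementary estimates will be used. First, with $\varphi$ and $\Phi$ the Gaussian density and distribution function,

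$$\mathbb EV(h_x)=N^{\kappa/2}\Psi(\gamma R),\qquad\Psi(\varrho)=2\int_0^\infty t^\kappa\varphi(t)\,\Phi\Big(\frac{-\varrho t}{\sqrt{1-\varrho^2}}\Big)dt .$$

Differentiation under the integral gives

$$\Psi'(\varrho)=-c_\kappa(1-\varrho^2)^{(\kappa-1)/2},\qquad c_\kappa>0.\tag{2.5}$$

Second, let $x,y$ differ only in coordinate $i$, and let $h$ be the contribution of the other coordinates to $h_x$. Treating $|h|\le2|\zeta_i|$ and $|h|>2|\zeta_i|$ separately gives

$$|V(h_y)-V(h_x)|\le C(1+|\zeta_i|)(1+|h|)^{\kappa-1}.\tag{2.6}$$

Under the Gaussian measure $\zeta_i$ and $h$ are independent. Since $f\le2$, for all integers $m\ge2$,

$$\mathbb E|V(h_y)-V(h_x)|^m\le C^mm!\,\varsigma^2,\qquad\varsigma^2=\begin{cases}N^{-1/2},&\kappa<1/2,\\ N^{\kappa-1}\ln N,&\kappa\ge1/2.\end{cases}\tag{2.7}$$

### 2.1. Above the Threshold

Consider an ideal path, which has the same start and proposals as $X_t$ but accepts exactly the flips that increase $R$. It is independent of the data and visits at most $N+1$ states. Except with probability $1/N$, every coordinate has been proposed by time $\lceil2N\ln N\rceil$, and the ideal path has reached $v$.

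By (2.5), a flip towards $v$ lowers the mean cost of an example by at least $g=c\gamma N^{\kappa/2-1}$. Since $g\le C\varsigma^2$, Bernstein's inequality and (2.7) show that the energy difference on a given edge fails to have the strict sign of its mean with probability at most

$$2\exp(-cPg^2/\varsigma^2)\le2\exp\big(-cP/(P_c\ln N)\big).\tag{2.1.1}$$

This is negligible. A union bound covers the at most $N(N+1)$ edges leaving the states of the ideal path. When all of them have the correct sign, the two paths coincide for all time. This proves (a). ∎

### 2.2. High Temperature

For the proof of (b) put

$$\Delta=\Big(\frac P{\sqrt N}\Big)^{1/2},\qquad W=\Delta NQ^{-99},\qquad\beta_*=\frac{Q^{31}}\Delta,\qquad t_*=\lfloor e^Q\rfloor.\tag{2.2.1}$$

The variables $N^{-\kappa/2}V(h_x)$ are uniformly sub-Gaussian. By (2.5) and a union bound over $x$, except with probability $2^{-N}$,

$$\max E-\min E\le CN^{\kappa/2}\big(\gamma P+\sqrt{PN}\big)=C\Delta N\Big(\sqrt{P/P_c}+N^{\kappa/2-1/4}\Big)\le W.\tag{2.2.2}$$

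Given $b>0$, call a move a *drop* if it lowers the energy by more than $b$.

**Lemma 1.** *Let $E$ be any function with oscillation at most $w$ on a subset $\mathcal X$ of the cube. Run $s$ Metropolis steps in $\mathcal X$, rejecting moves that leave it, with $\beta\le\beta_1\le\dots\le\beta_s\le\beta'<\infty$. Let $D$ be the number of drops. For any initial law, any $y\in\mathcal X$ and any $\theta\ge0$,*

$$\mathbb E\big[e^{\theta D};X_s=y\big]\le\max_x\mathbb P(X_0=x)\;e^{\beta'w}\big(1+(e^\theta-1)e^{-\beta b}\big)^s.\tag{2.2.3}$$

*In particular, if $\beta'\le2\beta$ and $s\le e^{\beta b/2}$, then*

$$\mathbb P(D\ge m)\le e\,|\mathcal X|\exp(2\beta w-m\beta b/2).\tag{2.2.4}$$

*Proof.* Shift $E$ so that $-w\le E\le0$. The functions $\pi_t=e^{-\beta_tE}$ are then nondecreasing in $t$ and lie in $[1,e^{\beta'w}]$. For the transition matrix $T_t$, detailed balance gives

$$\sum_x\pi_t(x)T_t(x,y)e^{\theta\mathbf 1(E(x)>E(y)+b)}=\pi_t(y)\sum_xT_t(y,x)e^{\theta\mathbf 1(E(x)>E(y)+b)}.$$

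The last sum is at most $1+(e^\theta-1)e^{-\beta b}$. Induction on $t$ gives (2.2.3). Taking $\theta=\beta b/2$, summing over $y$ and using Markov's inequality gives (2.2.4). ∎

Let $t_0$ be the last $t\le t_*$ with $\beta_t\le\beta_*$, or $0$ if there is none. Lemma 1 with $\theta=0$ shows that, given data satisfying (2.2.2),

$$\mathbb P(X_t=x)\le2^{-N}\exp(NQ^{-68}),\qquad t\le t_0.\tag{2.2.5}$$

Let $F$ be the set of students that have $|R|>1/Q$ or a training error fraction below $1/2-1/Q$. If $|R|\le1/Q$ then $\epsilon_g\ge1/2-1/(2Q)$, so Hoeffding's inequality gives

$$\mathbb E\,2^{-N}|F|\le2e^{-N/(2Q^2)}+e^{-P/(2Q^2)}.$$

Hence $2^{-N}|F|\le e^{-N/Q^3}$, except with probability $e^{-N/Q^3}$.

Put $k=\lfloor NQ^{-25}\rfloor$. At most $(N+1)^{2k}|F|$ students lie within distance $2k$ of $F$. Summing (2.2.5) over them and over $t$ gives

$$\mathbb P\big(d(X_t,F)\le2k\text{ for some }t\le t_0\big)\le e^{-N/Q^4}.\tag{2.2.6}$$

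It remains to show that the chain stays within distance $2k$ of $X_{t_0}$ until time $t_*$.

### 2.3. Low Temperature

Give each vertex $x$ an order $\prec_x$ on its neighbors. Call the directed edge $(x,y)$ *$b$-open* for a function $E$ if

$$|E(y)-E(x)|\le b,\qquad E(z)\ge E(x)-b\quad\text{for all }z\prec_xy.\tag{2.3.1}$$

Increasing $b$ can only open more edges. An *escape* from $x_0$ is a self-avoiding path from $x_0$ to a point at distance $2k$, in which at most $k/\ln N$ edges are not $b$-open. Its length is not restricted.

**Proposition 1.** *Fix $\kappa<1/2$ and $a,A>0$. Let $E$ be given by (2.3), with $P\le N^A$ independent examples from any law of the form (2.2). Put $\Delta^2=P/\sqrt N$. Let $Q\ge N^a$, let $b=\Delta Q^{-3}$, and let the integer $k$ satisfy*

$$k\le N/Q,\qquad k^{1/4}\le\Delta Q^{-6},\qquad k^{1/4-\kappa/2}\ge Q^3.\tag{2.3.2}$$

*For any fixed orders and any fixed $x_0$ with $|R(x_0)|\le1/2$, an escape from $x_0$ exists with probability at most $e^{-k}$.*

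The proof is given in the appendices. The values of $Q$ and $k$ in section (2.2) satisfy (2.3.2), because $\Delta^4\ge N/\ln^2N$ and $k\ge\sqrt N$. Take $b=\Delta Q^{-3}$, so that $\beta_*b=Q^{28}$.

*There is no escape from $X_{t_0}$.* After time $t_0$, generate the proposals from stacks. Each vertex carries an independent infinite sequence of uniformly random neighbors, and each step taken at that vertex uses the next entry. Let $\prec_x$ be the order of first appearance in the stack at $x$.

Let $p(x)$ be the probability over the stacks, given the data, that there is an escape from $x$. By Proposition 1, the mean of $2^{-N}\sum_xp(x)$ is at most $e^{-k}+2e^{-N/8}$. This sum is therefore at most $e^{-k/2}$, except with probability $2e^{-k/2}$. The stacks are independent of $X_{t_0}$. By (2.2.5), the probability of an escape from $X_{t_0}$ is at most $e^{-k/4}$.

*There are no large rises and few drops.* Between $t_0$ and $t_*$, no move raises the energy by more than $b$, except with probability $t_*e^{-Q^{28}}$.

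Divide the times at which $\beta_*<\beta_t\le t_*^2/b$ into at most $3Q$ intervals, in each of which $\beta_t$ varies by at most a factor two. Apply (2.2.4) to each interval with $m=k/Q^2$. Since $W/b=NQ^{-96}\le m/8$, the probability of $m$ or more drops in the interval is at most

$$e\,2^Ne^{-m\beta_*b/4}\le e^{-N}.$$

At the remaining times $\beta_tb>t_*^2$. No move then raises the energy by more than $b/t_*$, except with probability $t_*e^{-t_*}$. The total rise is at most $b$, so there are at most $W/b+1$ drops. Altogether there are at most $4k/Q<k/\ln N$ drops after $t_0$.

*The chain is confined.* Assume these events. Suppose that after $t_0$ the chain moves from $x$ to $y$ and makes no drop from $x$. Then $|E(y)-E(x)|\le b$. Every $z\prec_xy$ was proposed earlier at $x$, and would have been accepted as a drop if $E(z)<E(x)-b$. Thus $(x,y)$ is $b$-open.

If the chain reached distance $2k$ from $X_{t_0}$, erasing its loops would leave a self-avoiding path of traversed edges. Each edge of that path which is not open starts at a different vertex from which a drop was made. The path would be an escape, a contradiction.

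None of the conditions imposed on the data involves the schedule. The exceptional probabilities add up to less than $e^{-Q}$, both for the data and for the run. Together with (2.2.6) this proves (b). ∎

## 3. A Tree Committee Machine with a Larger Teacher.

The student now has $K$ hidden units with disjoint sets of $n=N/K$ inputs, and outputs the majority of the signs $\operatorname{sgn}(x_l\cdot\xi_l)$, $l=1,\dots,K$. The teacher has $L\ge K$ hidden units with $M/L\ge n$ inputs each. Both $K$ and $L$ are odd, $K$ is fixed, and $L$ may grow with $N$.

The student sees the first $n$ inputs of the first $K$ teacher units, where the teacher has weights $v=(v_1,\dots,v_K)$. Put $R_l=x_l\cdot v_l/n$ and, as in [3], $\delta=\sqrt{NL/(KM)}$. The energy is the number of errors, and the dynamics is that of section 2.

**Theorem 2.** *Let $P_c=M\sqrt N$.*

*(a) If $P\ge P_c\ln^3N$ and $\beta_t\equiv\infty$, then with probability at least $1-2/N$ one has $X_t=v$ for all $t\ge2N\ln N$.*

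*(b) Fix $0<\eta\le1/2$ and $A>1$, put $Q=N^{\eta/200}$, and assume (2.4). Let $\beta_t\equiv\beta\in[0,\infty]$, where $\beta$ may depend on $N,M,L,P$. With probability at least $1-e^{-Q}$ over the data and the run, all states $X_t$ with $t\le e^Q$ have $\max_l|R_l|\le1/Q$ and $\epsilon_g\ge1/2-C/Q$.*

Surplus hidden units and surplus inputs, whose static effects in [3] are quite different, thus enter the threshold only through the total size $M$.

The outputs of the $l$th student unit and the $l$th teacher unit are unbiased, with correlation $\rho_l=\frac2\pi\arcsin(\delta R_l)$. Different pairs are independent. Each network output is an affine function of its $l$th hidden output, with slope one if the other units tie and slope zero otherwise. Hence $\epsilon_g$ is affine in each $\rho_l$, and

$$\partial\epsilon_g/\partial\rho_l=-\Pi_l/2,\tag{3.1}$$

where $\Pi_l$ is the probability that the other units tie in both networks. In particular $v$ is optimal.

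The tie in the teacher gives $\Pi_l\le C/\sqrt L$. Conversely, suppose all $R_j\ge-1/2$. Each of the other $K-1$ shared units takes a prescribed common value in both networks with probability $(1+\rho_j)/4\ge1/6$. The $L-K$ surplus units sum to zero with probability at least $c/\sqrt L$. So $\Pi_l\ge c/\sqrt L$.

Since $\delta/\sqrt L=\sqrt{N/(KM)}$, a flip towards $v$ lowers $\epsilon_g$ by

$$\text{at least }\frac c{\sqrt{MN}}\ \text{ if all }R_j\ge-\tfrac12,\qquad\text{at most }\frac C{\sqrt{MN}}\ \text{ if all }|R_j|\le\tfrac12.\tag{3.2}$$

Integrating (3.1) from $\rho=0$ gives, for every student,

$$|\epsilon_g-\tfrac12|\le C\sqrt{N/M}\,\max_l|R_l|.\tag{3.3}$$

Finally, flipping $d$ weights of a hidden unit changes its output with probability

$$\tfrac1\pi\arccos(1-2d/n)\le\sqrt{d/n}.\tag{3.4}$$

Except with probability $e^{-cN/Q^2}$, the start has all $|R_l|\le1/(2Q)$.

### 3.1. Above the Threshold

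From such a start, the ideal path of section (2.1) and its neighbors have all $R_l\ge-1/2$. By (3.2) and (3.4), the argument of that section applies with $g=c/\sqrt{MN}$ and $\varsigma^2=N^{-1/2}$. This proves (a). ∎

### 3.2. High Temperature

Keep the definitions (2.2.1). By (3.3) and Hoeffding's inequality, (2.2.2) holds with $\kappa=0$ and $\gamma=\sqrt{N/M}$. If $\beta\le\beta_*$, then (2.2.5) holds for all $t\le t_*$. The students with some $|R_l|>1/Q$ form a fraction at most $2Ke^{-n/(2Q^2)}$ of the cube. Summing over them and over $t$ proves (b) in this case.

### 3.3. Low Temperature

Let $\beta>\beta_*$, and condition on a start $x^0$ with all $|R_l|\le1/(2Q)$. The start is independent of the data, so a small neighborhood is enough. Put

$$k=\lfloor Q^{24}\rfloor,\qquad b=\Delta Q^{-4},\qquad\mathcal X=\{x:\ d(x_l,x_l^0)\le2k\text{ for all }l\}.\tag{3.3.1}$$

Then $\ln|\mathcal X|\le Ck\ln N$, $N\ge Q^{400}$ and $\Delta\ge Q^{99}$. All points in or adjacent to $\mathcal X$ have $|R_l|\le1/Q$. By (3.2), a flip there changes the mean energy by at most $CP/\sqrt{MN}\le C\Delta Q^{-100}$.

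By (3.4), Bernstein's inequality and a union bound, except with probability $e^{-k}$ the oscillation of $E$ on $\mathcal X$ is at most

$$C\big(k\Delta Q^{-100}+\Delta k^{1/4}\sqrt{k\ln N}+k\ln N\big)\le\Delta Q^{19}=bQ^{23}.\tag{3.3.2}$$

Let $E_l(y)$ be the energy of $x^0$ with its $l$th unit replaced by $y$. For $x\in\mathcal X$ and a flip in unit $l$, compare the change of $E$ with the change of $E_l$. An example contributes to the discrepancy only if the flip changes the output of unit $l$, and some other unit has different outputs at $x$ and $x^0$. These two events are independent, and by (3.4) they occur together with probability at most $C\sqrt k/N$. The same inequalities show that, except with probability $e^{-k}$, every such discrepancy is at most

$$C\big(\Delta Q^{-100}+\Delta(k/N)^{1/4}\sqrt{k\ln N}+k\ln N\big)\le b.\tag{3.3.3}$$

Up to a constant, $E_l$ is the error count of a perceptron on those examples for which the other units of $x^0$ tie. Their number $P'$ lies in $[cP,P]$, except with probability $e^{-cP}$. Given the tie, $\xi_l$ is still standard Gaussian, and the conditional mean of $\tau$ given $\xi_l$ is a function $\bar\tau(v_l\cdot\xi_l/\sqrt n)$. So $\tau\xi_l$ has a law of the form (2.2), with $f(s)=1+[\bar\tau(s)-\bar\tau(-s)]/2$.

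Conditionally on $P'$, Proposition 1 applies in dimension $n$, with the present $Q$ and $k$ and with a window larger than $2b$. For orders independent of the data, no $E_l$ therefore has an escape from $x_l^0$ with window $2b$, except with probability $Ke^{-k}$.

Generate each proposal by choosing $l$ uniformly and then reading a stack attached to the pair $(l,x_l)$. These stacks define the orders. Stop at time $t_*$, or when some unit first reaches distance $2k$ from its start. Until then the chain agrees with the chain restricted to $\mathcal X$.

Since $\beta b>Q^{27}$, no move raises $E$ by more than $b$, except with probability $t_*e^{-Q^{27}}$. By (2.2.4) and (3.3.2) there are fewer than $k/\ln N$ drops, except with probability $e^{-k}$. At $\beta=\infty$ this follows from (3.3.2) directly.

By (3.3.3) and the argument of section (2.3), every edge $(y,y')$ traversed by unit $l$ is $2b$-open for $E_l$, unless that unit has made a drop from $y$. If a unit reached distance $2k$, its loop-erased trajectory would be an escape. The chain therefore stays in $\mathcal X$. Together with (3.3) this proves (b). ∎

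## 4. Summary.

Metropolis training on the number of errors has been shown to start learning at $M\sqrt N$ examples, up to factors $N^{o(1)}$. For a teacher of comparable size this is $N^{3/2}$. No finite load is sufficient, so the spinodal points of [1],[2],[3] are not thresholds for this dynamics on the time scales considered here. For the perceptron with a cost of exponent $\kappa<1/2$ the threshold is $MN^{1/2-\kappa}$. The value $\kappa=1/2$, proposed in [6] as the boundary of equilibrium freezing, is thus exactly where annealing stops requiring a polynomial excess of examples.

The lower bounds assume Gaussian inputs, a random start and the range (2.4). They give a stretched exponential time, short of the exponential time expected in [5] at finite load. Schedules that reheat are not covered. For the committee machine, varying temperatures and a number of student hidden units growing with $N$ also remain open.

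## A. The Absence of Escapes

This appendix proves Proposition 1. Let the number of examples be Poisson with mean $P$. It equals $P$ with probability at least $1/(3\sqrt P)$, so it is enough to obtain the bound $5e^{-2k}$ in this model. Put $\lambda=\lceil\ln^3N\rceil$.

A *skeleton* $\Gamma$ consists of distinct points $x_0,x_1,\dots,x_k$, beginning at the given $x_0$, and a set $I\subset\{1,\dots,k\}$. With $S=\{x_0,\dots,x_k\}$, it is required that

$$d(x_{j-1},x_j)=1\ \text{ for }j\notin I,\qquad\sum_{j\in I}d(x_{j-1},x_j)\le\frac{2k}{\ln N},\tag{A.1}$$

$$|S\cap B(z,t)|\le4\lambda t\qquad\text{for all vertices }z\text{ and all }t\ge1.\tag{A.2}$$

There are at most $N^{3k}$ skeletons, and each lies in $B(x_0,2k)$. Let $\mathcal O_\Gamma$ be the event that all edges $(x_{j-1},x_j)$ with $j\notin I$ are $b$-open for $E$.

**Lemma 2.** *If there is an escape from $x_0$, then $\mathcal O_\Gamma$ occurs for some skeleton.*

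*Proof.* Select points along the escape. Suppose $x_0,\dots,x_j$ have been selected, with $j<k$. Look for the largest $r\in\{1,2,4,\dots\}$ such that $B(x_j,r)$ contains at least $\lambda r$ of them. If there is none, let $x_{j+1}$ be the next point of the path. Otherwise *jump*: let $x_{j+1}$ be the point following the last visit of the path to $B(x_j,2r)$. The jump has length $2r+1\le3r$.

The starting points of jumps with the same $r$ are more than $2r$ apart. The balls of radius $r$ around them are disjoint, so there are at most $k/(\lambda r)$ such jumps. The total length of all jumps is at most $3k(1+\log_2k)/\lambda\le k/\ln N$. Hence the selected points and the balls $B(x_j,2r)$ stay at distance less than $2k$ from $x_0$, and the next point always exists. Let $I$ index the jumps and the selected edges that are not open. Then (A.1) holds.

For (A.2), take a power of two $r$ with $2t\le r<4t$. Suppose $B(z,t)$ contains more than $\lambda r$ selected points, and let $x_j$ be the $(\lambda r)$th of them. Since $B(x_j,r)\supset B(z,t)$, a jump at scale at least $r$ occurs at $x_j$. No later point lies in $B(z,t)$, a contradiction. ∎

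The next step lowers the energy at each $x_j$ by a random amount $u_j$. Let $\nu$ be the law of independent variables $u_1,\dots,u_k$, distributed as follows. With probability $1-1/\ln N$, $u_j$ is uniform on $\{10b,20b,\dots,10\lambda^2b\}$. Otherwise it equals the negative constant that makes its mean zero. Thus

$$|u_j|\le10\lambda^2b\ln N.\tag{A.3}$$

Put $u_0=0$. Regard $u$ as a function on the cube, equal to $u_j$ at $x_j$ and zero outside $S$. Let $\mathcal O_{\Gamma,u}$ be the event that all edges with $j\notin I$ are $2b$-open for $E+u$. Call $u$ *regular* if it has at most $4k/\ln N$ negative entries.

**Lemma 3.** *For every skeleton there is a set of regular $u$, of $\nu$-probability at least $1/2$, on which*

$$\mathbb P(\mathcal O_\Gamma)\le2e^k\,\mathbb P(\mathcal O_{\Gamma,u})+2N^{-k\ln N}.$$

This is proved in appendix B. Its use is that both $\Gamma$ and $u$ can almost be read off from the lowered landscape.

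**Lemma 4.** *For every function $E$ on the cube,*

$$\sum_\Gamma\ \sum_{u\text{ regular}}\nu(u)\,\mathbf 1(\mathcal O_{\Gamma,u})\le e^{-3k}.$$

*Proof.* First specify $I$, the set $I'$ of indices with $u_j<0$, and the coordinates flipped at each step in $I\cup I'$. At most $6k/\ln N$ flips are involved, so there are at most $4^k(2N+2)^{6k/\ln N}\le e^{9k}$ choices.

Now choose the pairs $(x_j,u_j)$ in order. For $j\in I\cup I'$ the point $x_j$ is determined, and the weights of the values $u_j$ sum to at most one.

For any other $j$, put $x=x_{j-1}$ and $\mathcal E=E(x)+u_{j-1}$, both already known. Openness gives

$$|E(x_j)+u_j-\mathcal E|\le2b.$$

So $x_j$ determines $u_j$, and $E(x_j)<\mathcal E-2b$. Openness also gives $E(z)\ge\mathcal E-2b$ for every $z\prec_xx_j$ outside $S$. By (A.2), $x_j$ is among the first $4\lambda$ neighbors of $x$ with energy below $\mathcal E-2b$.

Such a step therefore has total weight at most $4\lambda\cdot\lambda^{-2}$. There are at least $k/2$ such steps, and $e^{9k}(4/\lambda)^{k/2}\le e^{-3k}$. ∎

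Average Lemma 3 over $u$, sum over $\Gamma$ and apply Lemma 4. This gives

$$\sum_\Gamma\mathbb P(\mathcal O_\Gamma)\le4e^ke^{-3k}+2N^{3k-k\ln N}\le5e^{-2k}.$$

By Lemma 2, Proposition 1 follows. ∎

## B. The Added Examples

To prove Lemma 3, fix a skeleton. Independent examples will be added to the training set so that local energy differences change approximately by those of $-u$. All points within distance $2k+1$ of $x_0$ have $|R|\le3/4$. By (A.2), the $i$th nearest point of $S$ to any vertex $z$ has $\max(1,d)\ge i/(4\lambda)$. Hence

$$\sum_{x\in S}\max(1,d(x,z))^{-1/2}\le C\sqrt{\lambda k},\qquad\sum_{x\in S\setminus\{z\}}d(x,z)^{-5/4}\le C\lambda^{5/4}.\tag{B.1}$$

**A weight acting on one student.** Fix a smooth function $\chi$, compactly supported in $(-1,1)$, with $\int\chi'''V=1$. It exists because $V$ is not a polynomial on that interval. By (2.2), the density of $h_x$ at $t$ is

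$$(2\pi N)^{-1/2}e^{-t^2/(2N)}\;\mathbb Ef\big(Rt/\sqrt N+\sqrt{1-R^2}\,Z\big).$$

The last factor is one at $t=0$, and $1+O(N^{-1/2})$ for $|t|\le1$. For $x\in S$ it follows that

$$c_x:=\mathbb E[\chi'''(Qh_x)V(h_x)]=(1+o(1))\,Q^{-1-\kappa}(2\pi N)^{-1/2}.$$

Define $\phi_x(\zeta)=\chi'''(Qh_x)/(Pc_x)$. Then

$$P\,\mathbb E[\phi_xV(h_x)]=1,\qquad|\phi_x|\le CQ^{3/2}\Delta^{-2}\,\mathbf 1(|h_x|\le1).\tag{B.2}$$

Let $z\in B(x_0,2k+1)$ and $d=d(x,z)\ge1$. The vector $x-z$ has squared norm $4d$. Its inner products with $z/\sqrt N$ and $v/\sqrt N$ are at most $2d/\sqrt N$ in absolute value. The squared distance from $x$ to the span of $z$ and $v$ is thus at least $4d-32d^2/N\ge d$. So there is a vector $\mathbf e$, orthogonal to $z$ and $v$, with $\mathbf e\cdot x=1$ and $|\mathbf e|\le d^{-1/2}$.

Both $V(h_z)$ and the density (2.2) are constant in the direction $\mathbf e$. Three Gaussian integrations by parts give

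$$\mathbb E[\chi'''(Qh_x)V(h_z)]=Q^{-3}|\mathbf e|^3\,\mathbb E\big[\chi(Qh_x)V(h_z)(Z_e^3-3Z_e)\big],\qquad Z_e=\mathbf e\cdot\zeta/|\mathbf e|.$$

Apart from a negligible contribution, $|Z_e|\le\ln N$ and $|h_z-h_x|\le\sqrt d\ln N$. The right side is therefore at most $CQ^{-4}N^{-1/2}d^{-5/4}\ln^4N$ in absolute value, and

$$P\,\big|\mathbb E[\phi_xV(h_z)]\big|\le Q^{-2}d^{-5/4}.$$

Put $\phi=-\sum_ju_j\phi_{x_j}$. By (A.3), (B.1) and (B.2), uniformly in $u$ and in $z\in B(x_0,2k+1)$,

$$P\,\mathbb E[\phi V(h_z)]=-u(z)+o(b).\tag{B.3}$$

**A positive background.** Since $\phi$ takes both signs, it cannot be an intensity by itself. Put

$$H=\sqrt k\ln N,\qquad\omega(\zeta)=e^{-h_{x_0}^2/(2H^2)},\qquad\psi_0=\frac{Q^2bk^{1/4}}{\Delta^2}=\frac{k^{1/4}}{Q\Delta}\le Q^{-7}.$$

The standard Gaussian measure multiplied by $\omega$ has mass $m_0\le H/\sqrt N$. After normalization it is centered Gaussian with covariance $\mathrm{Id}-x_0x_0^{\mathsf T}/(N+H^2)$. Under that law $Y=v\cdot\zeta/\sqrt N$ has a variance $s^2\in[3/4,1]$. The variance of $h_z$ and its covariance with $Y$ are

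$$s_z^2=N-\frac{(z\cdot x_0)^2}{N+H^2},\qquad b_z=\frac1{\sqrt N}\Big(z\cdot v-\frac{(z\cdot x_0)(x_0\cdot v)}{N+H^2}\Big).$$

On $B(x_0,2k+1)$ the variance $s_z^2$ is of order $H^2=o(N)$, and $b_z=O(H^2/\sqrt N)$. Along an edge they change by at most $4$ and $4/\sqrt N$ respectively. The correlation $\varrho_z=b_z/(ss_z)$ is thus $o(1)$, and it changes by $O(H^{-2})$ along an edge.

By homogeneity of $V$,

$$\mathbb E[\omega V(h_z)]=m_0\,s_z^\kappa\,\Theta(\varrho_z),\qquad\Theta(\varrho)=\mathbb E[V(Z)f(sZ')],$$

where $Z,Z'$ are standard Gaussians with correlation $\varrho$. Differentiating their joint density shows that $\Theta$ and $\Theta'$ are bounded on $[-1/2,1/2]$, uniformly in $f$. For neighbors $x,z$ in the ball, the last condition in (2.3.2) now gives

$$P\psi_0\,\big|\mathbb E[\omega\,(V(h_z)-V(h_x))]\big|\le C\psi_0\Delta^2H^{\kappa-1}\le CQ^2b\,k^{\kappa/2-1/4}=o(b).\tag{B.4}$$

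**The background dominates.** Let $\ell(\zeta)$ be the number of $x\in S$ with $|h_x|\le1$. For each fixed integer $q\ge1$,

$$\mathbb E\,\ell^q\le C_q(\lambda k)^{q/2}.\tag{B.5}$$

It is enough to check this for the Gaussian law. Given $y_1,\dots,y_p\in S$, divide the coordinates into at most $2^p$ classes according to their signs in these vectors. Let $U$ be the space of vectors that are constant on each class. It contains the $y_i$, and the set $U_0$ of cube vertices in $U$ has at most $2^{2^p}$ elements.

A class on which a vertex $y$ has $n_+$ positive and $n_-$ negative entries contributes $4n_+n_-/(n_++n_-)\ge2\min(n_+,n_-)$ to the squared distance from $y$ to $U$. Given the projection of $\zeta$ on $U$, the variance of $h_y$ is therefore at least $2d(y,U_0)$. By (B.1), the conditional mean of $\ell$ is at most $C2^{2^p}\sqrt{\lambda k}$. Expanding $\ell^p$ as a sum over $y_1,\dots,y_p$ gives $\mathbb E\ell^{p+1}\le C_p\sqrt{\lambda k}\,\mathbb E\ell^p$, and (B.5) follows.

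Consequently $\ell\le\sqrt{Qk}$ except with negligible probability. For fixed $\zeta$, $\phi$ is a sum of independent centered variables under $\nu$. This is the reason for giving $u_j$ an occasional negative value. By Hoeffding's inequality, (A.3) and (B.2), except with negligible probability over $(u,\zeta)$,

$$|\phi|\le C\lambda^2b\ln^2N\cdot Q^{3/2}\Delta^{-2}(Qk)^{1/4}\le\psi_0.$$

With a further negligible exception, $|h_x-h_{x_0}|\le H-1$ for all $x\in S$. In that case $\phi\ne0$ implies $\omega>1/2$.

Define

$$G_u=\big\{\zeta:\ |\phi|\le2\psi_0\omega,\ \max_i|\zeta_i|\le\ln N\big\}.$$

By Markov's inequality, with $\nu$-probability at least $1/2$ the vector $u$ is regular and $\mathbb P(\zeta\notin G_u)\le N^{-2A-4}$. Fix such a $u$ and put

$$\psi=(2\psi_0\omega+\phi)\,\mathbf 1_{G_u},\qquad0\le\psi\le4\psi_0\omega.\tag{B.6}$$

**The effect on the energy.** Add an independent Poisson process of examples, with intensity $P\psi$ times the law of $\zeta$. Let $E^+$ be its energy.

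Since $|2\psi_0\omega+\phi|\le N$ and $\mathbb EV(h_z)^2\le C\sqrt N$, the Cauchy–Schwarz inequality shows that the indicator in (B.6) changes the mean of $E^+(z)$ by $o(1)$. By (B.3) and (B.4), the mean increment of $E^++u$ along any edge touching $S$ is $o(b)$.

By (2.7) the variance of this increment is at most $C\psi_0\Delta^2\le Cb^2/Q$. By (2.6) each added example contributes at most $C\ln N$, while $b\ge Q^3$. Bernstein's inequality for Poisson sums bounds the probability of a deviation $b/2$ by $2e^{-cQ}$. With probability at least $1/2$, therefore, $E^++u$ changes by at most $b$ along every edge touching $S$.

On that event, a skeleton edge that is $b$-open for $E$ is $2b$-open for $(E+E^+)+u$. Let $\mathbb P'$ be the law of the enlarged training set. The added examples are independent of the original ones, so

$$\mathbb P'(\mathcal O_{\Gamma,u})\ge\tfrac12\,\mathbb P(\mathcal O_\Gamma).\tag{B.7}$$

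**The cost of the change.** The density of $\mathbb P'$ with respect to $\mathbb P$ is $\mathcal L=e^{-P\mathbb E\psi}\prod_\mu(1+\psi(\zeta^\mu))$. By (B.6),

$$P\,\mathbb E\psi^2\le C\psi_0^2\Delta^2H=CQ^{-2}k\ln N\le k/Q.$$

Take $q=\lceil\ln^2N\rceil+2$. Since $q\psi\le1$,

$$\mathbb E\mathcal L^q=\exp\big(P\,\mathbb E[(1+\psi)^q-1-q\psi]\big)\le e^{q^2k/Q}\le e^k.$$

Hence $\mathbb P'(\mathcal L>e^k)\le e^{-(q-1)k}\,\mathbb E\mathcal L^q\le N^{-k\ln N}$, and

$$\mathbb P'(\mathcal O_{\Gamma,u})\le e^k\,\mathbb P(\mathcal O_{\Gamma,u})+N^{-k\ln N}.$$

Together with (B.7) this proves Lemma 3. ∎

# References

[1] H. S. Seung, H. Sompolinsky, and N. Tishby, *Phys. Rev. A*, **45** 6056 (1992).

[2] H. Schwarze and J. Hertz, *Europhys. Lett.*, **20** 375 (1992).

[3] M. Sporre, *Unrealizable Learning in Binary Feed-Forward Neural Networks*, arXiv:cond-mat/9506008 (1995).

[4] H. Horner, *Z. Phys. B*, **86** 291 (1992); **87** 371 (1992).

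[5] C. Baldassi and R. Zecchina, *Proc. Natl. Acad. Sci. USA*, **115** 1457 (2018).

[6] E. M. Malatesta, A. Passalacqua, and R. Zecchina, *On the robustness of noisy solutions in non-convex neural networks*, arXiv:2607.27000 (2026).

[7] W. Perkins and C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, STOC (2021); E. Abbe, S. Li, and A. Sly, *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron*, FOCS (2021).

[8] S. Gong, B. Huang, S. Li, and M. Sellke, *Stable algorithms cannot reliably find isolated perceptron solutions*, arXiv:2604.00328 (2026).

[9] Z. Chen, E. Mossel, and I. Zadik, *Almost-Linear Planted Cliques Elude the Metropolis Process*, arXiv:2204.01911 (2022).

[10] G. Ben Arous, R. Gheissari, and A. Jagannath, *Ann. Probab.*, **48** 2052 (2020).

[11] M. Golea and M. Marchand, *Neural Computation*, **5** 767 (1993).

[12] C. Jarzynski, *Phys. Rev. Lett.*, **78** 2690 (1997).

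[13] D. B. Wilson, *Generating random spanning trees more quickly than the cover time*, STOC (1996).

[14] H. Duminil-Copin and A. Hammond, *Commun. Math. Phys.*, **324** 401 (2013).
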